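# Momentum Makes Optimization-Inspired Networks Uniformly Universal: A Sharp Threshold and the Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Xiao, Fang and Lin turn a first-order optimization algorithm into a network, called an OptDNN, by substituting a small learnable module for each gradient. For consistent and stable algorithms on $\mathbb R^d$, they prove $L^p$-universality at width $d$ with three neurons per module. We prove that if the algorithm has momentum, the same architecture is universal in the *uniform* norm. One neuron per module and any non-affine Lipschitz activation suffice, and no stability is needed. We also determine how strong the modules must be. For a stationary momentum method with nonnegative step coefficients, networks with $\eta$-Lipschitz modules are uniformly universal if and only if the method reaches or passes the minimizer of $\eta x^2/2$ in finitely many steps. For the heavy ball method with momentum $\mu$, this means $\eta>(1-\sqrt\mu)^2$. Finally, for stable stationary momentum methods and $d\ge2$, ReLU networks approximate Lipschitz maps uniformly within $\varepsilon$ at depth $O(\varepsilon^{-d/2})$, and this order is optimal. The earlier bound was $O(\varepsilon^{-d-m+1})$ in $L^p$, for output dimension $m<d$.

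**Index Terms**—Uniform approximation, first-order optimization method, momentum, skip connection, minimal width, approximation rate.

## 1 Introduction

The skip connections of a deep network affect which functions it can represent, especially when its layers are narrow. Wu et al. [1] proposed to take these connections from a first-order optimization algorithm. Gradient descent then gives ResNet, while the heavy ball and Nesterov methods give networks with longer connections. Their main theorem states that the resulting OptDNNs of width $d$ approximate every map in $C([0,1]^d,\mathbb R^m)$ in $L^p$, for $d\ge2$, $m\le d$ and $p<\infty$.

An $L^p$ guarantee allows large errors on a small set of inputs, and the method of [1] cannot remove them. It makes the network follow a first-order neural ODE. The flow of such an ODE is a homeomorphism, so no affine function of it has a strict interior maximum. The method also reduces all algorithms to the same ODE, and therefore cannot show what one of them gains over another. This leads to the following question:

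*Which property of an algorithm gives its network a worst-case approximation guarantee, and at what cost?*

We show that momentum is such a property. An algorithm with momentum keeps moving after its gradients are switched off, and this motion can store the outputs of many neurons. A few linear modules then cancel the input and leave the stored values. We call this step *focusing*.

Our contributions are the following.

(1) Every consistent algorithm with momentum gives a uniformly universal network of width $d$ with one neuron per module. The coefficients may vary with the layer and need not be stable. We also prove the $L^p$ theorem of [1], with or without momentum, using one neuron and no stability condition (Theorem 1).

(2) For stationary momentum methods with nonnegative step coefficients, we find the exact Lipschitz constant of the modules at which uniform universality begins. It does not depend on the dimension, the activation or the size of the modules (Theorem 2).

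(3) For stable stationary momentum methods, we determine the order of the depth needed for uniform approximation of Lipschitz maps (Theorem 3).

Section 2 compares these results with earlier work. Section 3 defines momentum and gives examples. Section 4 states the theorems and their main steps, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Related Works

### 2.1 The Universality of Width-Bounded Networks

Fully connected ReLU networks of width $d$ are not uniformly universal [5], [6]. At this width, ResNets are $L^1$-universal with one neuron per block [2], and their continuous-time versions are $L^p$-universal [3]. For one-neuron ResNets with ReLU-like activations and $m\le d$, Zhou, Zhou and Yang [4] recently proved $L^p$-universality at width $d$ and uniform universality at width $d+m$. Uniform approximation by plain ResNets is also mentioned without proof in [1, App. B.7.2]; we neither use nor address that remark.

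The depth $\varepsilon^{-d/2}$ was first attained by Yarotsky [7], with fully connected networks of width $2d+10$. See [8] for refinements and [9] for ResNets. Table 1 collects the closest results.

**TABLE 1.** Results for maps from $[0,1]^d$ to $\mathbb R^m$ with $m\le d$. Here $q$ is the number of neurons per module. Depth bounds refer to ReLU networks and Lipschitz targets.

| Reference | Structure | Norm | Width | $q$ | Depth |
|---|---|---|---|---|---|
| [1] | OptDNN, stable | $L^p$ | $d$ | 3 | $O(\varepsilon^{-d-m+1})$ if $m<d$ |
| [11] | Momentum ODE | $L^2$ | $d$ | 1 | – |
| [4] | ResNet | $L^p$ | $d$ | 1 | – |
| [4] | ResNet | uniform | $d+m$ | 1 | – |
| [7] | Fully connected, $m=1$ | uniform | $2d+10$ | – | $\Theta(\varepsilon^{-d/2})$ |
| This paper | OptDNN with momentum | uniform | $d$ | 1 | $\Theta(\varepsilon^{-d/2})$ under Theorem 3 |

### 2.2 Networks with Momentum or Memory

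Sander et al. [10] studied the linear maps representable by momentum ResNets. They also observed that any map is representable if the initial velocity may be an arbitrary function of the input. Ruiz-Balet, Affili and Zuazua [11] proved $L^2$-universality of the continuous-time model with zero initial velocity. They described its damping regimes and observed closed decision boundaries numerically.

For neural delay equations [12], Kuehn and Kuntz [13] proved that universality fails when the product of the delay and the Lipschitz constant is sufficiently small. When that product is sufficiently large, a freely chosen vector field represents Lipschitz maps exactly. This is the closest precedent for Theorem 2.

Our results differ from these in three ways. 1) They give uniform approximation by discrete networks with one-neuron modules and zero initial velocity. 2) They apply to general multistep algorithms. 3) They locate the transition exactly, including the critical case.

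As in [1], width means the dimension of a layer. A network with momentum also retains earlier layers. This extra state has a prescribed initial value and evolves by prescribed scalar coefficients, and each module, like the readout, sees only one layer.

### 2.3 Techniques Taken from Earlier Work

The step matrix below is the fixed-step form of Drori and Teboulle [14]. Imitating a linear map by one neuron is a device used in [15]. Our $L^p$ proof ends with additive couplings [16] and a coding argument in the spirit of [17]. The comparison argument and the characteristic equation in Theorem 2 are classical in oscillation theory [18], [19].

Theorem 3 uses uncomputation [20], registers with arbitrary initial contents [21], and bit extraction [22]. Its grid coding and its VC-dimension lower bound follow [7], [8]. The main new ingredients are the focusing constructions (Propositions 2 and 3) and the simulation of $2d$ registers by a fixed algorithm (Proposition 4).

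## 3 Framework of Networks with Momentum

### 3.1 Preliminaries

We write $\mathbf e_i$ for the coordinate vectors and $\sigma_R$ for ReLU. The constant sequence with value one is $\mathbf 1$, and $\mathbf 1_{\ge k}$ is the indicator sequence of $\{k,k+1,\dots\}$. Limits of maps are uniform on compact sets. Lipschitz constants of modules are Euclidean, while errors and moduli of continuity use the maximum norm.

Following [1], an algorithm $\mathscr A$ is specified by scalars $\alpha_i^k,\beta_i^k$. Its OptDNN is

$$\mathbf z_0=\mathbf x,\qquad \mathbf z_k=\sum_{i<k}\alpha_i^k\mathbf z_i+\sum_{i\le k}\beta_i^kT_i^k(\mathbf z_i),\tag{1}$$

followed by an affine readout from the last layer to $\mathbb R^m$. Each module $T_i^k:\mathbb R^d\to\mathbb R^d$ is a sum of $q$ neurons $\mathbf v\sigma(\mathbf w\cdot\mathbf z+b)$. It is *explicit* if $i<k$ and *implicit* if $i=k$. Replacing every module by $-\nabla f$ recovers the algorithm. A class of networks is *uniformly universal* if it is dense in $C(K,\mathbb R^m)$ for every compact $K\subset\mathbb R^d$.

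**Assumption 1.** *The activation $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and not affine.*

**Assumption 2.** *The algorithm satisfies:*

1) *(Consistency) $\sum_{i<k}\alpha_i^k=1$ for all $k\ge1$.*
2) *There is $r\ge1$ such that, for all $k\ge r$, we have $\alpha_i^k=0$ for $i<k-r$, and $\beta_i^k\ne0$ for some $i$.*

In addition, [1] assumes that $\sigma$ is piecewise smooth and asymptotically affine, and imposes a stability condition on the characteristic roots. Affine activations must be excluded there as well, since they give affine networks.

### 3.2 The Step Matrix of an Algorithm

Let $\mathscr A$ be consistent. Select explicit modules $T_0,T_1,\dots$ lying in strictly increasing layers, and set all other modules to zero. Let $\mathbf y_j$ be the layer read by $T_j$. Unrolling (1) gives

$$\mathbf y_k=\mathbf x+\sum_{j<k}h_{k,j}T_j(\mathbf y_j),\tag{2}$$

where the scalars $h_{k,j}$ do not depend on the modules. Put $h_{k,j}=0$ for $k\le j$, and $\gamma_{k,j}=h_{k+1,j}-h_{k,j}$. We obtain the network

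$$\mathbf y_{k+1}=\mathbf y_k+\sum_{j\le k}\gamma_{k,j}T_j(\mathbf y_j),\qquad F(\mathbf x)=\mathbf W\mathbf y_L+\mathbf b.\tag{3}$$

Since $\mathbf y_L$ is a layer of (1), this is an OptDNN of $\mathscr A$. If $\mathscr A$ uses one explicit gradient per step, we select all modules and nothing is discarded.

We call $L$ the depth and $(\gamma_{k,j})$ the *step matrix*. It is *stationary* if $\gamma_{k,j}=\gamma_{k-j}$, and then we put $\Gamma(s)=\sum_{n\ge0}\gamma_ns^n$.

**Definition 1** (Momentum). *A step matrix has momentum if $\gamma_{k,k}\ne0$ for all $k$, and there is $r\ge1$ such that none of the blocks*

$$(\gamma_{k',j'})_{k\le k'<k+r,\ j\le j'<j+r},\qquad k\ge j+r,$$

*is zero. A consistent algorithm has momentum if some selection gives such a step matrix.*

In words, each gradient is used at once, and old gradients never stop affecting the steps. The nonzero entries may be arbitrarily small.

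### 3.3 Examples of Algorithms with Momentum

**The Heavy Ball Method.** For

$$\mathbf y_{k+1}=\mathbf y_k+\mu_k(\mathbf y_k-\mathbf y_{k-1})+T_k(\mathbf y_k),\qquad \mathbf y_{-1}=\mathbf y_0,$$

we have $\gamma_{k,k}=1$ and $\gamma_{k,j}=\mu_{j+1}\cdots\mu_k$. For constant $\mu$, $\Gamma(s)=1/(1-\mu s)$.

**Nesterov's Method.** For

$$\mathbf y_k=\mathbf z_k+\mu_k(\mathbf z_k-\mathbf z_{k-1}),\qquad \mathbf z_{k+1}=\mathbf y_k+T_k(\mathbf y_k),\qquad \mathbf z_{-1}=\mathbf z_0,$$

we have $\gamma_{k,k}=1+\mu_{k+1}$ and $\gamma_{k,j}=\mu_{j+1}\cdots\mu_{k+1}$ for $j<k$. For constant $\mu$, $\Gamma(s)=1+\mu/(1-\mu s)$.

Both methods have momentum if the $\mu_k$ are nonnegative and eventually positive. So does the FISTA network of [1], which reduces to Nesterov's when its implicit modules vanish.

**Multistep Methods.** These are covered by the following criterion.

**Proposition 1.** *Let Assumption 2 hold, let $\beta_{k-1}^k\ne0$ for all $k\ge1$, and select the modules $T_{k-1}^k$. If some column $h_{\cdot,j}$ is not eventually constant, then $\mathscr A$ has momentum. In particular, if $\sum_i a_i=1$ and $\beta\ne0$, then*

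$$\mathbf z_k=\sum_{i=1}^ra_i\mathbf z_{k-i}+\beta T_{k-1}(\mathbf z_{k-1}),\qquad \mathbf z_i=\mathbf x\ \ (i\le0),\tag{4}$$

*has momentum unless $(a_1,\dots,a_r)=(1,0,\dots,0)$, which is ResNet.*

## 4 The Uniform Universality of OptDNN

### 4.1 Main Results

Throughout, $1\le m\le d$ and $\sigma$ satisfies Assumption 1.

**Theorem 1.** *Let $q=1$.*

1) *If $\mathscr A$ is consistent and has momentum, its OptDNNs are uniformly universal. That is, for every compact $K\subset\mathbb R^d$, every $g\in C(K,\mathbb R^m)$ and every $\varepsilon>0$, some OptDNN $F$ satisfies*
$$\sup_{\mathbf x\in K}\|g(\mathbf x)-F(\mathbf x)\|_\infty\le\varepsilon.$$
2) *If $d\ge2$ and $\mathscr A$ satisfies Assumption 2, with or without momentum, its OptDNNs approximate every $g\in C([0,1]^d,\mathbb R^m)$ in $L^p$, for $1\le p<\infty$. Every implicit equation in the construction has a unique solution.*

Part 2) contains Theorem 1 of [1]. None of the size conditions can be relaxed. We need $m\le d$ because the output lies in an affine subspace of dimension at most $d$. Narrower layers, reached through an affine input map, would make $F$ constant along some direction.

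We next bound the Lipschitz constants of the modules.

**Definition 2** (Overshoot). *For $\eta>0$ and an integer $a\ge0$, let*

$$p_a=1,\qquad p_{k+1}=p_k-\eta\sum_{j=a}^k\gamma_{k,j}p_j\quad(k\ge a).\tag{5}$$

*This is the algorithm applied to $\eta x^2/2$, started at rest at step $a$. It overshoots from $a$ if $p_k\le0$ for some $k$.*

**Theorem 2.** *Suppose that all $\gamma_{k,j}\ge0$. Consider the networks (3) whose modules are $\eta$-Lipschitz, where $\eta>0$.*

1) *If there is no overshoot from $0$, every output coordinate has uniform distance at least $1$ from $g_0(\mathbf x)=1-4\max_i|x_i-\frac12|$ on $[0,1]^d$. This holds for modules of any form.*
2) *If the step matrix has momentum and there is overshoot from every $a$, the networks with $q=1$ are uniformly universal. The matrix $\mathbf W$ can be fixed as the projection onto the first $m$ coordinates.*
3) *If the step matrix is stationary and has momentum, then for each $q\ge1$ the networks are uniformly universal if and only if*
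$$\eta>\eta_*:=\max_{0<\lambda<1}\frac{1-\lambda}{\sum_{n\ge0}\gamma_n\lambda^{-n}},\tag{6}$$
*where the quotient is zero if the series diverges.*

The zero function has distance exactly $1$ from $g_0$. Thus for $\eta\le\eta_*$ no network improves on the trivial approximation of $g_0$.

**Corollary 1.** *For constant momentum $0<\mu<1$,*

$$\eta_*=(1-\sqrt\mu)^2\quad\text{(heavy ball)},\qquad \eta_*=\Big(\frac{1-\mu}{1+\mu}\Big)^2\quad\text{(Nesterov)}.$$

*Nesterov's method with $\mu_k\in[0,1]$ and $\mu_k\to1$ gives uniformly universal networks for every $\eta>0$.*

These are the values of $\eta$ at which (5) is critically damped. For the heavy ball method with $\mu=0.9$, we get $\eta_*\approx0.0026$.

Our last result concerns depth. Let $\omega_g$ denote the modulus of continuity of $g$.

**Theorem 3.** *Let $d\ge2$, $\sigma=\sigma_R$ and $q=1$. Let the step matrix be stationary. Suppose that $\Gamma$ is rational but not a polynomial, has no pole in $|s|\le1$, and satisfies $\Gamma(0)\Gamma(1)\ne0$. Then there is $C=C(d,\Gamma)$ such that, for all $L\ge C$ and $g\in C([0,1]^d,\mathbb R^m)$, some network (3) of depth $L$ satisfies*

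$$\sup_{[0,1]^d}\|g-F\|_\infty\le(2d+3)\,\omega_g\big(CL^{-2/d}\big).$$

*Conversely, for any step matrix, any $q$ and any $L\ge1$, some $1$-Lipschitz function has uniform distance at least $c(d,q)L^{-2/d}$ from all ReLU networks (3) of depth $L$, where $c(d,q)>0$.*

The hypotheses hold for the heavy ball and Nesterov methods with constant $0<\mu<1$. They also hold for every method (4), other than ResNet, that is stable in the sense of [1]: its characteristic roots, apart from a simple root $1$, lie in the open unit disk. The networks have $O(L)$ parameters.

### 4.2 Focusing: From Shallow Networks to OptDNN

We first note that linear modules may be used freely.

**Lemma 1.** *Allowing the modules $T(\mathbf z)=tz_i\mathbf e_j$ in (3) does not enlarge the closure of the networks of depth $L$ with $q=1$. This remains true if all modules must be $\eta$-Lipschitz, and if $\mathbf W$ is fixed.*

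The modules $T_n(\mathbf z)=t_nz_i\mathbf e_i$ act on coordinate $i$ alone. To describe their effect, fix $L$ and *gains* $t=(t_n)_{n<L}$. For a scalar sequence $s$, define

$$\xi_k=s_k+\sum_{n<k}h_{k,n}t_n\xi_n,\qquad R_t(s)=\xi_L.\tag{7}$$

The functional $R_t$ is linear. It depends only on the values of $s$ on $\operatorname{supp}t\cup\{L\}$.

**Definition 3** (Focusing system). *An $(N,J,\tau)$-focusing system, with $\tau>0$, consists of a depth $L>J$ and gains $t^1,\dots,t^m$ with disjoint supports in $[J,L)$ such that, for each $i$,*

$$R_{t^i}(\mathbf 1)=0,\qquad |R_{t^i}(h_{\cdot,j})|\ge\tau\ \text{ for at least $N$ indices }j<J.$$

The first condition cancels the input. The second lets the outputs of many early neurons pass. If those outputs are small, all the early neurons see almost the same input and act together as a shallow network.

**Lemma 2.** *If focusing systems exist for every $N$, the networks (3) with $q=1$ are uniformly universal. Suppose further that for every $N$ there is $J$ such that $(N,J,\tau)$-focusing systems with gains in $[-\eta,\eta]$ exist for all $\tau$. Then the modules can be taken $\eta$-Lipschitz, with $\mathbf W$ the coordinate projection.*

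Parts 1) of Theorem 1 and 2) of Theorem 2 thus reduce to the next two statements.

**Proposition 2.** *A step matrix with momentum has a focusing system for every $N$.*

**Proposition 3.** *Under the hypotheses of part 2) of Theorem 2, and with $r$ as in Definition 1, there is an $(N,rN,\tau)$-focusing system with gains in $[-\eta,\eta]$ for all $N$ and $\tau$.*

### 4.3 Registers and the Approximation Rate

The optimal rate requires deep computation with the stored values. Consider $2d$ real *registers* $x_1,\dots,x_d,u_1,\dots,u_d$. A *ridge* is a function $\varphi(t)=a\sigma_R(bt+c)$. A *gate* is a map $R\mathrel{+}=\varphi(R')$, which adds a ridge of one register to a different register.

**Proposition 4.** *Under the hypotheses of Theorem 3, there is $\ell=\ell(d,\Gamma)$ with the following property. If $\Psi$ is a composition of $N$ gates and $L\ge\ell(N+1)$, then the map sending $\mathbf x$ to the $\mathbf u$-part of $\Psi(\mathbf x,\mathbf 0)$ is a limit of networks (3) of depth $L$.*

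We say that $f:\mathbb R^d\to\mathbb R$ has *cost* at most $N$ if, for all $j$ and all $\kappa\in\mathbb R$, the map $u_j\mathrel{+}=\kappa f(\mathbf x)$ on $\mathbb R^{2d}$ is a limit of compositions of $N$ gates.

**Proposition 5.** *Let $d\ge2$, $f\in C([0,1]^d)$ and $n\ge1$. Some function $\hat f$ of cost $O_d(n^{d/2})$ satisfies $|f-\hat f|\le2(d+1)\omega_f(1/n)$ on $[0,1]^d$.*

## 5 Conclusion and Future Work

Momentum strengthens the $L^p$ guarantee for OptDNNs to a uniform one, at minimal width and with one neuron per module. For the heavy ball and Nesterov methods with constant momentum, we have determined both the required Lipschitz constant and the order of the required depth.

Three questions remain. First, we make no uniform claim for algorithms without momentum when the modules are unrestricted. Second, Theorem 3 uses weights of uncontrolled size, and we do not know the optimal depth under a fixed bound $\eta>\eta_*$. Third, we do not know the threshold for step matrices with entries of both signs.

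## Appendix A: Background

The proofs use three external results.

**Shallow networks** [23]. If $\sigma$ is continuous and not a polynomial, the span of the functions $\sigma(\mathbf w\cdot\mathbf x+b)$ is dense in $C(K)$ for every compact $K\subset\mathbb R^d$. This applies under Assumption 1, because a Lipschitz polynomial is affine.

**Invariance of domain** (Brouwer). A continuous injection $\mathbb R^d\to\mathbb R^d$ is an open map.

**VC dimension** [24]. Suppose that membership in a family of sets with $P$ real parameters is decided by a fixed Boolean formula in $S$ polynomial inequalities, each of degree at most $D$ in the point and the parameters. Then the VC dimension is at most $2P\log_2(8eDS)$.

## Appendix B: Proofs

Recall that a block in Definition 1 is nonzero exactly when one of the columns $h_{\cdot,j},\dots,h_{\cdot,j+r-1}$ is nonconstant on the rows $k,\dots,k+r$.

### B.1 Proof of Proposition 1

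Here $\mathbf y_k=\mathbf z_k$. The column $h_{\cdot,j}$ vanishes up to time $j$ and is nonzero at time $j+1$. Afterwards it obeys $s_k=\sum_i\alpha_i^ks_i$.

Let $h_{\cdot,j_0}$ be not eventually constant, let $r$ be as in Assumption 2, and let $j\ge j_0$. By triangularity, some combination of the columns $j,\dots,j+r-1$ agrees with $h_{\cdot,j_0}$ at the times $j+1,\dots,j+r$. The recursion has memory $r$, so they agree at all later times.

If these $r$ columns were all constant on $[k,k+r]$ for some $k\ge j+r$, then $h_{\cdot,j_0}$ would be constant there. By consistency it would stay constant, a contradiction. Hence Definition 1 holds with block size $r+j_0$.

For (4), we have $\Gamma(s)=\beta(1-s)/(1-\sum_ia_is^i)$. The columns are eventually constant only if $\Gamma$ is a polynomial. The denominator vanishes at $1$ and equals $1$ at $0$, so it must then be $1-s$. ∎

### B.2 Proof of Lemma 1

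First, the modules may be given output biases $\mathbf c_j$. Subtracting the constant $\sum_jh_{k,j}\mathbf c_j$ from each $\mathbf y_k$ removes them, and changes only the inner biases and $\mathbf b$.

Let $L_\sigma=\operatorname{ess\,sup}|\sigma'|>0$ be the Lipschitz constant of $\sigma$. Take a point $b$ where $\sigma'(b)$ exists and is nonzero. The module

$$\mathbf z\mapsto t\,\frac{\sigma(b+\delta z_i)-\sigma(b)}{\delta L_\sigma\operatorname{sgn}\sigma'(b)}\,\mathbf e_j$$

is $|t|$-Lipschitz. As $\delta\to0$, it tends to $(|\sigma'(b)|/L_\sigma)\,tz_i\mathbf e_j$, and the factor can be made arbitrarily close to $1$ by the choice of $b$. By induction in (2), convergence of the modules implies convergence of every $\mathbf y_k$. ∎

### B.3 Proof of Lemma 2

By [23], it suffices to approximate on $K$ a map with coordinates $g_i=\sum_{l=1}^{N'}g_{il}$, where $g_{il}(\mathbf x)=v_{il}\sigma(\mathbf w_{il}\cdot\mathbf x+b_{il})$.

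Take an $(mN',J,\tau)$-focusing system. Choose pairwise distinct indices $j(i,l)<J$ such that $R_{il}:=R_{t^i}(h_{\cdot,j(i,l)})$ satisfies $|R_{il}|\ge\tau$. For $\delta>0$, set

$$T_{j(i,l)}(\mathbf z)=\frac{\delta}{R_{il}}\,g_{il}(\mathbf z)\,\mathbf e_i,\qquad T_n(\mathbf z)=t^i_nz_i\mathbf e_i\quad(n\in\operatorname{supp}t^i),$$

and let the other modules vanish. Coordinate $i$ of (2) is the recursion (7) with gains $t^i$ and

$$s=x_i\mathbf 1+\sum_l\frac{\delta}{R_{il}}\,g_{il}(\mathbf y_{j(i,l)})\,h_{\cdot,j(i,l)}.$$

Since $R_{t^i}(\mathbf 1)=0$, we obtain the exact identity

$$(\mathbf y_L)_i=\delta\sum_lg_{il}(\mathbf y_{j(i,l)}).$$

No gain acts before time $J$. So for $j<J$ and $\delta\le\tau$, induction gives $\mathbf y_j=\mathbf x+O(\delta/\tau)$ on $K$. The constant depends only on $K$, the $g_{il}$ and the first $J$ rows of $h$. Hence $(\mathbf y_L)_i/\delta=g_i(\mathbf x)+O(\delta/\tau)$.

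For the first claim, let $\delta\to0$. For the second, take $\delta=1$ and let $\tau\to\infty$ with $J$ fixed. The nonlinear modules then have Lipschitz constants $O(1/\tau)$. In both cases Lemma 1 removes the linear modules. ∎

### B.4 Proof of Proposition 2

Put $J=r(r+1)N$ and $L_0=J+2rm(r+1)$. Split $[J,L_0)$ into $m(r+1)$ intervals of length $2r$.

**Choosing the depth.** Apply Definition 1 to the last $r$ indices of each interval and to the rows $L_0,\dots,L_0+r$ of $h$. It gives an index $n^*$ among those $r$, and an $L\in[L_0,L_0+r]$, with $h_{L,n^*}\ne0$. By the pigeonhole principle, one $L$ serves $m$ intervals. It remains to construct suitable gains inside each of them. Fix one, and note that it contains $[n^*-r,n^*]$.

**Choosing the columns.** Split $[0,J)$ into $(r+1)N$ blocks of length $r$. Each block contains a $j$ for which $h_{\cdot,j}$ is nonconstant on $[n^*-r,n^*]$. For this $j$, take the largest $n$ in that range with $h_{n,j}\ne h_{L,j}$. At least $N$ of these columns share the same $n$. For each of them, the sequence $s^j=h_{\cdot,j}-h_{L,j}\mathbf 1$ satisfies

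$$s^j_n\ne0,\qquad s^j_k=0\quad\text{for }n<k\le n^*\text{ and for }k=L.\tag{8}$$

**Choosing the gains.** For gains $t'$ supported in $(n,n^*]$, put $A=R_{t'}(\mathbf 1)$ and $B=R_{t'}(h_{\cdot,n})$. These are polynomials in $t'$, and neither is zero. Indeed, $A=1$ at $t'=0$, and the coefficient of $t'_{n+1}\cdots t'_{n^*}$ in $B$ is

$$h_{L,n^*}\prod_{k=n}^{n^*-1}\gamma_{k,k}\ne0,$$

with empty products if $n=n^*$. Choose $t'$ with $AB\ne0$, and obtain $t$ by adding the gain $t_n=-A/B$. No gain precedes $n$, so $\xi_n=s_n$ in (7). Therefore, for every $s$,

$$R_t(s)=R_{t'}(s)+t_ns_nB=R_{t'}(s)-As_n.$$

This gives $R_t(\mathbf 1)=0$. By (8) we have $R_{t'}(s^j)=0$, and so $R_t(h_{\cdot,j})=R_t(s^j)=-As_n^j\ne0$. ∎

### B.5 Proof of Proposition 3

We use (7) in the difference form

$$\xi_{k+1}-\xi_k=s_{k+1}-s_k+\sum_{n\le k}\gamma_{k,n}t_n\xi_n.\tag{9}$$

If (5), started at $a$, first becomes nonpositive at $b$, then $0<p_n\le1$ on $[a,b)$. Hence

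$$\eta\sum_{a\le n\le k<b}\gamma_{k,n}\ge p_a-p_b\ge1.\tag{10}$$

**Choosing the intervals.** Starting at $J=rN$, we build $m$ consecutive intervals $[a,c)$ as follows. Given $a$, let $b$ be the first overshoot time from $a$. By Definition 1, there are $N$ indices $j<J$ with

$$G_j:=\sum_{k=b}^{b+r-1}\gamma_{k,j}>0.$$

Applying (10) to successive intervals, choose $c>b+r$ so large that

$$A:=1+\eta\sum_{b+r\le n\le k<c}\gamma_{k,n}$$

satisfies $AG_j\ge\tau$ for these $j$. Let $L$ be the end of the last interval.

**Choosing the gains.** Fix one interval. For $\theta\in[0,1]$, use the gain $-\theta\eta$ on $[a,b)$, the gain $\eta$ on $[b+r,c)$, and zero elsewhere. Put $C_\theta(k)=R_t(\mathbf 1_{\ge k})$ for $a\le k\le L$. The corresponding solution $\xi$ vanishes before time $k$, so earlier gains do not affect it. Equation (9) gives two facts.

* If $\theta=0$ or $k\ge b$, only nonnegative gains act. Then $\xi$ is nondecreasing and $C_\theta(k)\ge1$. For $b\le k\le b+r$, summing (9) gives $C_\theta(k)\ge A$.
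* If $\theta=1$ and $k=a$, then $\xi=p$ on $[a,b]$, so $\xi_b\le0$. By induction, every product $t_n\xi_n$ is nonpositive and $\xi$ is nonincreasing after $b$. Thus $C_1(a)\le0$.

By continuity, there is $\theta$ with $\min_{a\le k<b}C_\theta(k)=0$. Let $a'$ attain the minimum, and delete the gains before $a'$. The new gains $t$ satisfy

$$R_t(\mathbf 1_{\ge k})=C_\theta(a')=0\quad(k\le a'),\qquad R_t(\mathbf 1_{\ge k})=C_\theta(k)\ge0\quad(a'<k\le L).$$

In particular, $R_t(\mathbf 1)=0$. On $[0,L]$ we have $h_{\cdot,j}=\sum_{k=j}^{L-1}\gamma_{k,j}\mathbf 1_{\ge k+1}$. Every term contributes a nonnegative amount to $R_t(h_{\cdot,j})$, and those with $b\le k<b+r$ contribute at least $AG_j\ge\tau$. ∎

### B.6 Proof of Theorem 1

Part 1) follows from Lemma 2 and Proposition 2.

For part 2), pad $g$ with zeros so that $m=d$. For each $k\ge r$, choose $\pi(k)\le k$ with $\beta^k_{\pi(k)}\ne0$. We use only the modules $T^k_{\pi(k)}$ and absorb the factors $\beta$ into them.

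Let $G_{n,k}$ be the response at layer $n$ to a unit input at layer $k$. It is $0$ for $n<k$, is $1$ for $n=k$, and equals $\sum_i\alpha_i^nG_{i,k}$ for $n>k$. Call $k$ *lasting* if $G_{\cdot,k}$ is not eventually zero. Such a column cannot vanish at $r$ consecutive times after $k$.

**Case 1: some $i$ equals $\pi(k)$ for infinitely many lasting $k$.** Take $rN$ such layers $k>i$, and $r$ consecutive times after all of them. At one of these times, say $L$, at least $N$ of the columns are nonzero. Switch on only those $N$ modules. Then $\mathbf z_i=\mathbf x$, and $\mathbf z_L-\mathbf x$ is an arbitrary shallow network with $N$ neurons. The claim follows from [23].

**Case 2: there is no such $i$.** We first realize exactly every finite composition of the shears

$$\mathbf z\mapsto\mathbf z+\mathbf v\sigma(\mathbf w\cdot\mathbf z+b),\qquad\mathbf w\cdot\mathbf v=0.\tag{11}$$

Suppose that modules in layers before $n_0$ give $\mathbf z_n=\Phi(\mathbf x)$ for all $n\ge n_0$. Initially this holds with $\Phi$ the identity. Choose $k\ge\max(n_0,r)$ such that $\pi(l)\ge n_0$ for all lasting $l\ge k$.

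By triangularity, some combination $\sum_{l=k}^{k+r-1}c_lG_{n,l}$ equals $1$ for $k\le n<k+r$. By Assumption 2, it equals $1$ for all $n\ge k$. After the non-lasting terms are dropped, it still equals $1$ for large $n$.

In each remaining layer $l$, use the module $c_l\mathbf v\sigma(\mathbf w\cdot\mathbf z+b)$. Since $\mathbf w\cdot\mathbf v=0$, we have $\mathbf w\cdot\mathbf z_n=\mathbf w\cdot\Phi(\mathbf x)$ for all $n\ge n_0$. Thus any implicit equation has a unique solution. For large $n$, the layer $\mathbf z_n$ is the shear (11) applied to $\Phi(\mathbf x)$, which completes the induction.

By [23], every map that adds to one coordinate a continuous function of the others is a limit of compositions of shears. It remains to approximate $g$ by compositions of such maps, followed by a scaling.

Let $0<\varepsilon<1$ and $M=\|g\|_\infty+1$. Choose finitely many disjoint closed intervals in $[0,1]$ whose $d$-fold products $Q$ cover all but measure $\varepsilon$ of the cube, with $g$ varying by at most $\varepsilon$ on each $Q$. Choose vectors $\mathbf c^Q$ within $2\varepsilon$ of $g$ on $Q$, bounded by $M$, with distinct second coordinates.

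First add to $z_1$ a continuous function of $z_2,\dots,z_d$ that takes distinct even integer values on the $(d-1)$-fold products. The first coordinates of the cubes now lie in disjoint closed intervals $I_Q$. Then apply

$$z_j\mathrel{+}=\kappa\phi_j(z_1)\quad(j\ge2),\qquad\text{followed by}\qquad z_1\mathrel{+}=\kappa\phi_1(z_2/\kappa).$$

Here the $\phi_j$ are continuous and bounded by $M$, with $\phi_j=c^Q_j$ on $I_Q$ for $j\ge2$, and $\phi_1(c_2^Q)=c_1^Q$. As $\kappa\to\infty$, the output $\mathbf z/\kappa$ converges uniformly on $[0,1]^d$ to a map that is bounded by $M$ and equals $\mathbf c^Q$ on each $Q$. Its $L^p$ distance from $g$ is at most $2\varepsilon+2M\varepsilon^{1/p}$. ∎

### B.7 Proof of Theorem 2 and Corollary 1

**Part 1).** Let $p$ solve (5) with $a=0$, so that all $p_k>0$. For two distinct inputs, let $D_k$ be the Euclidean distance between the corresponding values of $\mathbf y_k$. We claim that $D_k/p_k$ is nondecreasing. If this holds up to time $k$, then (3) gives

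$$D_{k+1}\ge D_k-\eta\sum_{j\le k}\gamma_{k,j}D_j\ge\frac{D_k}{p_k}\Big(p_k-\eta\sum_{j\le k}\gamma_{k,j}p_j\Big)=\frac{D_k}{p_k}\,p_{k+1},$$

which proves the claim.

Hence $\mathbf x\mapsto\mathbf y_L$ is injective on $\mathbb R^d$, and so it is open. Each output coordinate is therefore constant or open, and attains its maximum over the cube on the boundary. A function at distance less than $1$ from $g_0$ is positive at the center and negative on the boundary, so it is not an output coordinate.

**Part 2).** Combine Lemma 2 and Proposition 3.

**Part 3).** Let $Q(\lambda)$ be the quotient in (6). Momentum gives $\gamma_0>0$ and $\gamma_n>0$ for some $n\ge1$. Thus $Q$ tends to zero at both ends of $(0,1)$. It is upper semicontinuous, so its maximum exists. By stationarity and parts 1) and 2), it suffices to show that $p$, started at $0$, stays positive exactly when $\eta\le\eta_*$.

Suppose that $\eta\le Q(\lambda)$. We show by induction that $p_{k+1}\ge\lambda p_k>0$. The earlier inequalities give $p_{k-n}\le\lambda^{-n}p_k$, and so

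$$p_{k+1}\ge p_k\Big(1-\eta\sum_n\gamma_n\lambda^{-n}\Big)\ge\lambda p_k.$$

Conversely, suppose that $p$ stays positive. Then it decreases, and $\lambda=\limsup_k p_{k+1}/p_k$ lies in $[0,1]$. We have

$$1-\frac{p_{k+1}}{p_k}=\eta\sum_{n\le k}\gamma_n\frac{p_{k-n}}{p_k},\qquad\liminf_k\frac{p_{k-n}}{p_k}\ge\lambda^{-n}.$$

Fatou's lemma gives $1-\lambda\ge\eta\sum_n\gamma_n\lambda^{-n}$. The right side is positive, and it is infinite if $\lambda=0$. Hence $0<\lambda<1$ and $\eta\le Q(\lambda)$. ∎

**Corollary 1.** For both methods, the series in (6) converges exactly when $\lambda>\mu$. For the heavy ball method, $Q(\lambda)=(1-\lambda)(1-\mu/\lambda)$, which is largest at $\lambda=\sqrt\mu$. For Nesterov's method, $Q(\lambda)=1-\lambda^2/((1+\mu)\lambda-\mu)$, which is largest at $\lambda=2\mu/(1+\mu)$. These give the stated values. In the second case the negative result also holds for a readout from $\mathbf z_{k+1}=(\mathrm{Id}+T_k)(\mathbf y_k)$, because $\mathrm{Id}+T_k$ is injective when $\eta\le\eta_*<1$.

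Now let $\mu_k\to1$. We may assume $\eta<1$. For $k>a$, the sequence (5) satisfies

$$p_{k+1}=(1-\eta)\big((1+\mu_{k+1})p_k-\mu_{k+1}p_{k-1}\big).$$

If it stayed positive, the positive ratios $\rho_k=p_k/p_{k-1}$ would obey

$$\rho_{k+1}-\rho_k\le2(1-\eta)-\rho_k-\frac{(1-\eta)\mu_{k+1}}{\rho_k}\le2(1-\eta)-2\sqrt{(1-\eta)\mu_{k+1}}.$$

The right side has a negative limit, which is impossible. So there is overshoot from every $a$, and part 2) applies. ∎

### B.8 Proof of Proposition 4

By Lemma 1, we may use linear modules. Below, "bounded" means bounded in terms of $d$ and $\Gamma$ only.

**States.** We have $h_{k,j}=h(k-j)$, where $\sum_nh(n)s^n=s\Gamma(s)/(1-s)$. By partial fractions, there is $n_0$ such that, for $n\ge n_0$,

$$h(n)=H(n):=\Gamma(1)+\sum_{\lambda\in\Lambda}P_\lambda(n)\lambda^n.$$

Here $\Lambda$ is a nonempty finite subset of $\{0<|\lambda|<1\}$, and the $P_\lambda$ are nonzero polynomials.

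Regard $H$ as a sequence on $\mathbb Z$, and let $(Sf)(n)=f(n+1)$. Let $V$ be the real span of all translates of $H$, and put $D=\dim V<\infty$. The shift $S$ is invertible on $V$. Its eigenvalues are the elements of $\Lambda$ and the simple eigenvalue $1$, with eigenvector $\mathbf 1$. By the Cayley–Hamilton theorem, any $D$ consecutive translates $S^{-n}H$ span $V$.

Say that the network is in *state* $(f_1,\dots,f_d)\in V^d$ at time $k$ if switching off $T_k,T_{k+1},\dots$ gives $\mathbf y_n=(f_1(n),\dots,f_d(n))$ for all $n\ge k$. The initial state is $f_i=x_i\mathbf 1$, and zero modules leave the state unchanged. We use two operations, each followed by $n_0$ zero modules.

(a) A single module $T_n(\mathbf z)=\varphi(z_i)\mathbf e_j$, with $i=j$ allowed, adds $\varphi(f_i(n))S^{-n}H$ to $f_j$.

(b) For $i\ne j$, consecutive modules $T_n(\mathbf z)=t_nz_i\mathbf e_j$ add $\sum_nt_nM_nf_i$ to $f_j$, where $M_nf=f(n)S^{-n}H$.

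**Linear maps.** The operators $M_n=S^{-n}M_0S^n$ form an orbit of the invertible map $\mathcal C:M\mapsto S^{-1}MS$. Their span $\mathcal W$ is therefore $\mathcal C$-invariant and is spanned by any $D^2$ consecutive ones. So (b) realizes $f_j\mathrel{+}=Mf_i$ for every $M\in\mathcal W$, from any starting time, in a bounded number of steps.

Let $\rho=\min_{\lambda\in\Lambda}|\lambda|$. Let $\Pi_1$ and $\Pi$ be the spectral projections of $S$ for the eigenvalue $1$ and for the eigenvalues of modulus $\rho$. Write $\Pi_1f=X(f)\mathbf 1$.

On operators from the generalized eigenspace of $\lambda'$ to that of $\lambda$, the only eigenvalue of $\mathcal C$ is $\lambda'/\lambda$. It has modulus $1/\rho$ exactly when $\lambda'=1$ and $|\lambda|=\rho$. It has modulus $\rho$ exactly in the reverse case. Hence $M\mapsto\Pi M\Pi_1$ and $M\mapsto\Pi_1M\Pi$ are real spectral projections of $\mathcal C$, and they preserve $\mathcal W$. We compute

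$$\Pi M_n\Pi_1f=X(f)\,\Pi S^{-n}H,\qquad\Pi_1M_n\Pi f=\Gamma(1)\,(\Pi f)(n)\,\mathbf 1.$$

Choose a nonzero $E\in\Pi V$ and a functional $U$ with $U=U\circ\Pi$ and $U(E)=1$. The translates of $H$ span $V$, and the evaluations span $V^*$. It follows that $f\mapsto X(f)E$ and $f\mapsto U(f)\mathbf 1$ belong to $\mathcal W$.

Define the registers $x_i=X(f_i)$ and $u_i=U(f_i)$, so that $f_i=x_i\mathbf 1+u_iE+f_i^\perp$ with $X(f_i^\perp)=U(f_i^\perp)=0$. For $i\ne j$, we have realized $u_j\mathrel{+}=tx_i$ and $x_i\mathrel{+}=tu_j$ exactly on $V^d$, with all other components fixed.

Pair $x_i$ with $u_{i+1}$, taking indices modulo $d$; this uses $d\ge2$. Every matrix in $SL_2(\mathbb R)$ is a product of at most four elementary matrices. So a bounded number of steps realizes each of the maps

$$\Sigma_\kappa:(\mathbf x,\mathbf u)\mapsto(\kappa\mathbf x,\mathbf u/\kappa),\qquad\Omega:(x_i,u_{i+1})\mapsto(u_{i+1},-x_i)\ \text{ for all }i,$$

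and their inverses. These maps fix the $f_i^\perp$.

**Gates.** Let $\mathcal E\cong\mathbb R^{2d}$ be the subspace where all $f_i^\perp=0$. Call a continuous map $\mathcal E\to\mathcal E$ *available in $\ell'$ steps* if, from every starting time, it is a limit on $\mathcal E$ of continuous state maps $V^d\to V^d$ realized in $\ell'$ steps. Compositions of available maps are available, and the step counts add. To see this, approximate the outer map first. Then use the continuity of that approximation on $V^d$ to choose the accuracy for the inner map.

Fix any $i,j$ and a ridge $\varphi$. Apply $\Sigma_\kappa$. Among the next $D$ times, choose $n$ with $c:=U(S^{-n}H)\ne0$. Apply (a) with the ridge $z\mapsto\varphi(z/\kappa)/(c\kappa)$, and then apply $\Sigma_\kappa^{-1}$. On $\mathcal E$, the net effect is to add

$$\varphi\big(x_i+u_iE(n)/\kappa^2\big)$$

to $u_j$, and to change the other components by $O(1/\kappa)$ on compact sets. Letting $\kappa\to\infty$ shows that $u_j\mathrel{+}=\varphi(x_i)$ is available.

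Conjugation by $\Omega$ gives all gates $x_j\mathrel{+}=\varphi(u_i)$. A linear function is a sum of two ridges, so any $x$-register can now be exchanged with any $u$-register, up to sign. Conjugation by these exchanges gives the remaining gates. Each takes a bounded number of steps.

**Readout.** After $\Psi$, apply $x_j\mathrel{+}=\kappa u_j$ for all $j$, and use zero modules until time $L$. In the limit state, $(\mathbf y_L)_j/\kappa=u_j+(x_j+u_jE(L))/\kappa$, where $(\mathbf x,\mathbf u)$ is the output of $\Psi$. Let $\kappa\to\infty$. ∎

### B.9 Proof of Proposition 5

Costs add under linear combinations. A continuous piecewise linear function on $\mathbb R$ with $n$ pieces is a sum of at most $n+2$ ridges. Applied to one $x_i$, it therefore has cost at most $n+2$.

**Step 1: borrowing registers.** A *program* has three variables $R_1,R_2,R_3$ and an accumulator that starts at zero. Its input is placed in $R_1$. An instruction either overwrites one variable by a sum of ridges of the other variables, or adds a sum of ridges of the variables to the accumulator. No variable is read before it is assigned. The output is the accumulator, and the *size* is the total number of ridges.

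*Claim. If $f$ has cost at most $N_1$ and a program of size $N_2$ computes $\phi$, then $\phi\circ f$ has cost at most $2N_1+2N_2$.*

To realize $u_j\mathrel{+}=\kappa\phi(f(\mathbf x))$, choose $l\ne j$. Use $u_l,x_1,x_2$ for the variables, and send the accumulated terms, multiplied by $\kappa$, to $u_j$. Begin with $u_l\mathrel{+}=\kappa_0f(\mathbf x)$, and read $u_l/\kappa_0$ as $R_1$. Replace the $s$-th assignment $R\leftarrow\psi$ by $R\mathrel{+}=\kappa_s\psi$, and read that register divided by $\kappa_s$ until its next assignment.

Each assignment introduces an error equal to the old content of the register divided by $\kappa_s$. On a compact set, that content is bounded once $\kappa_0,\dots,\kappa_{s-1}$ are fixed. Choosing the scales in order thus makes all these errors arbitrarily small. They propagate through finitely many fixed Lipschitz functions, so the amount added to $u_j$ tends to $\kappa\phi(f(\mathbf x))$.

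Finally, undo the assignments in reverse order and apply $u_l\mathrel{-}=\kappa_0f(\mathbf x)$. None of these maps depends on $u_j$, so all other registers are restored exactly. This proves the claim.

**Step 2: storing the grid values.** Put $\omega=\omega_f(1/n)$ and $N=\lceil(2n)^{d/2}\rceil$. For an integer $t\ge0$ and $1\le i\le d$, let $t_i=\lfloor t/(2n)^{i-1}\rfloor\bmod2n$. Let $a_t$ be the value of $f$ at the point with coordinates $\min(t_i,2n-t_i)/n$. Passing from $t$ to $t+1$ moves each coordinate by at most $1/n$, so $|a_{t+1}-a_t|\le\omega$.

For $0\le k,j<N$, choose bits $b_{k,l}$ such that

$$A_{k,j}:=a_{kN}+\omega\sum_{l=1}^j(2b_{k,l}-1)\quad\text{satisfies}\quad|A_{k,j}-a_{kN+j}|\le\omega.$$

This is achieved by always stepping toward the next value. Put $\theta_k=\sum_{l=1}^{N-1}2b_{k,l}3^{-l}$ and $B(\theta)=\sigma_R(3\theta-1)-\sigma_R(3\theta-2)$. On such ternary expansions, $B$ returns the first bit and $3\theta-2B(\theta)$ deletes it.

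As functions of the integer $t=kN+j$, the quantities $a_{kN}-j\omega$, $\theta_k$ and $j$ extend to continuous piecewise linear functions with $O(N)$ pieces. Let a program add the first to the accumulator and place the other two in $R_2$ and $R_3$. For $l=1,\dots,N-1$, it then performs

$$R_1\leftarrow B(R_2)-\sigma_R(l-R_3);\quad\text{add }2\omega\sigma_R(R_1);\quad R_1\leftarrow3R_2-2B(R_2);\quad R_2\leftarrow R_1.$$

Round $l$ adds $2\omega b_{k,l}$ if $l\le j$, and zero otherwise. So this program has size $O(N)$, and its output $\phi$ satisfies $|\phi(t)-a_t|\le\omega$ for all integers $0\le t<N^2$.

**Step 3: combining shifted grids.** After adding a constant, assume $0\le f\le M$. Put $\delta=1/(4d+4)$. Take continuous piecewise linear functions $\chi:\mathbb R\to[0,1]$ and $\nu$, with $O(n)$ pieces, such that on $[0,n+1]$:

* $\chi=1$ within distance $\delta$ of $\mathbb Z$, and $\chi=0$ at distance at least $2\delta$;
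* $\nu$ equals the floor function at distance at least $\delta$ from $\mathbb Z$.

For $s=0,\dots,d$, put $\xi_{s,i}=nx_i+s/(d+1)$ and

$$w_s=M\sigma_R\Big(1-\sum_i\chi(\xi_{s,i})\Big),\qquad f_s=\phi\Big(\sum_i(2n)^{i-1}\nu(\xi_{s,i})\Big).$$

Let $\mathbf x\in[0,1]^d$. If $w_s(\mathbf x)>0$, each $\nu(\xi_{s,i})$ is an integer $k_i\in[0,n]$ with $|x_i-k_i/n|\le1/n$. Hence $|f_s(\mathbf x)-f(\mathbf x)|\le2\omega$.

For each $i$, at most one $s$ has $\operatorname{dist}(\xi_{s,i},\mathbb Z)<2\delta$. There are $d+1$ shifts, so some $s$ has $w_s(\mathbf x)=M$. Put $W_s=\sum_{s'<s}w_{s'}$. Then $W_0=0$ and $W_{d+1}\ge M$, and therefore

$$f=\sum_{s=0}^d\big[\sigma_R(f-W_s)-\sigma_R(f-W_{s+1})\big].$$

Define $\hat f$ by replacing $f$ with $f_s$ in the $s$-th bracket. This bracket is $1$-Lipschitz in the value substituted, and it vanishes for every such value where $w_s=0$. Hence $|\hat f-f|\le2(d+1)\omega$. By Step 1, the cost of $\hat f$ is $O_d(n+N)$, which is $O_d(n^{d/2})$ because $d\ge2$. ∎

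### B.10 Proof of Theorem 3

**Upper bound.** We may assume that $g$ is not constant. Apply Proposition 5 to each coordinate $g_j$, and compose the maps $u_j\mathrel{+}=\hat g_j(\mathbf x)$. By Proposition 4, the map $(\hat g_1,\dots,\hat g_m)$ is a limit of networks of depth $L$ whenever $L\ge C_1n^{d/2}$, where $C_1=C_1(d,\Gamma)$. Since $\omega_g(1/n)>0$, one of these networks has error at most $(2d+3)\omega_g(1/n)$. Take $n=\lfloor(L/C_1)^{2/d}\rfloor$.

**Lower bound.** It suffices to treat $m=1$. A network (3) has $O_{d,q}(L)$ parameters. For each of the $2^{qL}$ activation patterns, all preactivations and the output are polynomials of degree at most $2L+2$ in the input and the parameters. So the condition $F(\mathbf x)>0$ is a Boolean formula in at most $(qL+1)2^{qL}$ polynomial inequalities. By [24], the VC dimension is at most $C_2L^2$, where $C_2=C_2(d,q)\ge1$.

Let $n$ be the least integer with $n^d>C_2L^2$. Some sign pattern on the grid of spacing $1/n$ is then not realized. The values $\pm1/(2n)$ with these signs extend to a $1$-Lipschitz function on $[0,1]^d$. Every network differs from this function by at least $1/(2n)\ge c(d,q)L^{-2/d}$ at some grid point. ∎
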